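# The Complexity of Fair Post-Processing with a Miscalibrated Group Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LinearPost algorithm of Xian and Zhao makes a classifier fair by adding a weighted combination of predicted group memberships to its risk scores. If the group predictor has error $\varepsilon$, the weights given by its linear program can leave a fairness violation of $\varepsilon$. We ask whether other weights do better, and whether they can be found. Let $\kappa$ measure how well the predictor separates the groups. For any number of groups and classes, and every criterion in the LinearPost framework, we show that weights with violation at most $\alpha$ exist whenever $\alpha>\varepsilon-\kappa$. Exact fairness therefore needs no calibration when $\varepsilon<\kappa$. The search for these weights has two sharp thresholds. It takes polynomial time for $\alpha>\varepsilon$, it is PPAD-complete for $\varepsilon-\kappa<\alpha<\varepsilon$, and deciding existence is NP-hard for $\alpha<\varepsilon-\kappa$. Unless PPAD has polynomial-time algorithms, no efficient choice of weights improves the violation guaranteed by LinearPost by any constant factor. The barrier at $\varepsilon$ disappears if two classifiers may be mixed, or if there are only two groups.

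## 1 Introduction

When the sensitive attribute is unavailable at test time, a fair post-processing algorithm has to predict it. Xian and Zhao (2024) show that the optimal fair classifier adds to the risk of each class a linear function of the group membership probabilities. Their algorithm, LinearPost, substitutes a learned group predictor for these probabilities and obtains the weights from a linear program (LP). Its fairness violation exceeds the requested tolerance by at most the multicalibration error of that predictor.

LinearPost uses the group predictor twice: as a feature of the classifier, and as a substitute for the true groups in the constraints. Labeled data make the second use unnecessary, since the weights can then be tuned against the true disparities. Chen et al. (2024) do this by grid search. In the experiments of Xian and Zhao, grid search sometimes reaches better fairness than the LP, but its running time is exponential in the number of constraints.

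This raises two questions. Can the weights alone compensate for a miscalibrated group predictor? If so, is there an efficient way to find them? We show that the first answer is yes under a mild condition, and that the second is no unless PPAD is tractable. The hardness begins exactly at the violation that the LP already guarantees.

Section 1.1 gives the setting and results, and Section 1.2 discusses earlier work. Section 2 proves that fair weights exist. Section 3 determines the complexity of finding them. Section 4 gives two ways around the lower bound.

### 1.1 Preliminaries and Main Results

We use the setting of Xian and Zhao (2024), with features $X$, a label $Y$ in a finite set $\mathcal Y$, and group indicators $Z\in\{0,1\}^K$. A randomized classifier $\pi$ outputs $y$ on $x$ with probability $\pi(x,y)$. Given a pointwise risk $r(x,y)\in[0,1]$, its risk is $R(\pi)=\mathbb E\sum_y r(X,y)\pi(X,y)$. An estimate $\hat r(x,y)\in[0,1]$ defines $\hat R$ in the same way, and $\varepsilon_{\hat r}=\mathbb E\sum_y|\hat r(X,y)-r(X,y)|$.

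Let $g(x,k)=\Pr(Z_k=1\mid X=x)$, and let $\hat g(x,k)\in[0,1]$ be a group predictor. Their means $p_k$ and $\hat p_k$ are assumed positive. The true and predicted feature distributions of group $k$, written $P_k$ and $\hat P_k$, have densities $\gamma_k=g(\cdot,k)/p_k$ and $\hat\gamma_k=\hat g(\cdot,k)/\hat p_k$ with respect to $P_X$. The error and the multicalibration error of $\hat g$ are
$$
\varepsilon_{\hat g}=\max_k\mathbb E|\hat\gamma_k-\gamma_k|,\qquad
\varepsilon_{\rm cal}=\max_k\mathbb E\big|\mathbb E[\hat\gamma_k-\gamma_k\mid \hat r(X),\hat g(X)]\big|\le\varepsilon_{\hat g}.
$$

**Fairness.** A criterion is a list $\mathcal C$ of pairs $(y_c,\mathcal I_c)$ with $y_c\in\mathcal Y$ and $\mathcal I_c\subseteq[K]$. The *violation* of $\pi$ is
$$
\max_c\max_{k,k'\in\mathcal I_c}\big|\mathbb E_{P_k}\pi(X,y_c)-\mathbb E_{P_{k'}}\pi(X,y_c)\big|.
$$
This covers statistical parity (SP), equal opportunity and equalized odds. Let $\mathrm{OPT}_\alpha$ be the infimum of $R$ over all classifiers with violation at most $\alpha\in[0,1]$.

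We express the violation as a norm. For a table $\rho\in\mathbb R^{\mathcal Y\times[K]}$ and $k\in\mathcal I_c$, let
$$
(Q\rho)_{c,k}=\rho(y_c,k)-\frac1{|\mathcal I_c|}\sum_{l\in\mathcal I_c}\rho(y_c,l),\qquad
V=\Big\{Q\rho:\ \sum_y\rho(y,k)=0\ \text{for all }k\Big\}.
$$
Equip $V$ with the norm $\|t\|=\max_c\max_{k,k'\in\mathcal I_c}|t_{c,k}-t_{c,k'}|$ and its dual norm $\|\psi\|_*=\max\{\langle\psi,t\rangle:t\in V,\ \|t\|\le1\}$.

The *disparity* $D(\pi)$ is $Q$ applied to the table $\mathbb E_{P_k}\pi(X,y)$. It lies in $V$ because $Q$ annihilates constant tables, and $\|D(\pi)\|$ is the violation. The predicted disparity $\hat D(\pi)$ uses $\hat P_k$ instead of $P_k$. Since $\hat\gamma_k-\gamma_k$ has mean zero, the two tables differ entrywise by at most $\varepsilon_{\hat g}/2$. If $\pi$ depends only on $(\hat r,\hat g)$, conditioning improves this to $\varepsilon_{\rm cal}/2$. Hence, as Xian and Zhao show,
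$$
\|D(\pi)-\hat D(\pi)\|\le
\begin{cases}\varepsilon_{\hat g}&\text{for every }\pi,\\ \varepsilon_{\rm cal}&\text{if }\pi\text{ depends only on }(\hat r,\hat g).\end{cases}\tag{1}
$$

**LinearPost.** Fix a noise level $\sigma\in(0,1]$, and let $\xi$ be uniform on $[-\sigma,\sigma]^{\mathcal Y}$. The classifier $\pi_\psi$ with weights $\psi\in V$ outputs
$$
\operatorname*{argmin}_y\big(\hat r(x,y)+\xi_y-b_\psi(x,y)\big),\qquad
b_\psi(x,y)=\sum_{c:y_c=y}\sum_{k\in\mathcal I_c}\psi_{c,k}\hat\gamma_k(x).
$$
The dual LP allows all $\psi$ with $\sum_k\psi_{c,k}=0$ for each $c$. Restricting to $V$ loses nothing, because the component orthogonal to $V$ adds the same amount to every class. With the noise integrated out, the dual LP is
$$
\min_{\psi\in V}\ \hat\Phi(\psi)+\alpha\|\psi\|_*,\qquad
\hat\Phi(\psi)=\mathbb E\max_y\big(b_\psi(X,y)-\hat r(X,y)-\xi_y\big).\tag{2}
$$
The function $\hat\Phi$ is convex with gradient $\hat D(\pi_\psi)$. By (1), a solution of (2) has violation at most $\alpha+\varepsilon_{\rm cal}$. The best guarantee it offers is therefore $\varepsilon_{\rm cal}$.

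**Definition 1.1 (Separation).** The predictor $\hat g$ is *$\kappa$-separating* if every $t\in V$ with $\|t\|\le\kappa$ equals $\hat D(\pi)$ for some classifier $\pi$.

This property depends only on $\hat g$ and $P_X$. For SP with two groups and two classes, the largest such $\kappa$ is the total variation distance between $\hat P_1$ and $\hat P_2$.

**Main Results.** Suppose that $\varepsilon_{\hat g}\le\varepsilon$ and $\hat g$ is $\kappa$-separating. For fixed $0<\varepsilon<1/4$, $0<\kappa\le1/2$ and $\alpha>0$, Theorems 2.1 and 3.1 give the following classification.

| Target violation | Do such weights exist? | Complexity |
|---|---|---|
| $\alpha>\varepsilon$ | always | polynomial time, by LinearPost |
| $\varepsilon-\kappa<\alpha<\varepsilon$ | always | PPAD-complete |
| $\alpha<\varepsilon-\kappa$ | not always | NP-hard to decide |

The positive statements hold for every criterion and any number of classes. The lower bounds hold for binary SP with disjoint groups, an exact risk predictor and a fully known distribution.

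### 1.2 Related Work

**Plug-In Post-Processing.** Globus-Harris et al. (2023) and Xian and Zhao (2024) obtain fairness from multicalibration. Zhang et al. (2026) study an entropically smoothed multiclass method, whose violation bound also contains the error of the group model. Theorem 2.1 removes this error from the violation while keeping the features and the form of the LinearPost classifier.

**Tuning on Labeled Data.** The closest earlier works are those of Chen et al. (2024) and Hou and Zhang (2024), both for binary labels. Hou and Zhang prove distribution-free fairness for arbitrary initial estimators, provided that the tolerance is not too small. For $K$ groups, their method solves a $K$-dimensional nonconvex problem. Our existence theorem covers multiclass problems and tolerance zero. We know of no earlier result on the complexity of this tuning step.

**Mixtures.** Game-based methods return mixtures of classifiers (Agarwal et al., 2018; Cotter et al., 2019; Yang et al., 2020). In the proxy-Lagrangian game of Cotter et al., one player responds to proxy constraints while the other enforces the true ones. They cite the PPAD-completeness of general Nash equilibria as a reason to seek a weaker equilibrium. Theorems 3.1 and 4.1 prove a separation between one LinearPost classifier and a mixture of two.

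**Fixed Points.** Our existence proof is the classical argument for coercive variational inequalities (Hartman and Stampacchia, 1966). Our PPAD reduction starts from the Pure-Circuit problem of Deligkas et al. (2022), who use it to obtain tight thresholds for games. Encoding wires by prices or threshold responses is standard (Othman et al., 2014; Papadimitriou and Peng, 2021). Anagnostides et al. (2026) prove PPAD-hardness for another fixed-point problem in learning, performative stability. The new part of our reduction is a construction of gates from misassigned group memberships that loses no constant factor in the error of $\hat g$.

## 2 Fair Weights as a Fixed Point

**Theorem 2.1 (Existence).** *Let $\hat g$ be $\kappa$-separating and $\varepsilon_{\rm cal}<\alpha+\kappa$. There is $\psi\in V$ such that $\pi_\psi$ has violation at most $\alpha$ and*
$$
R(\pi_\psi)\le \mathrm{OPT}_\alpha+\varepsilon_{\hat r}+\sigma+\frac{4\varepsilon_{\hat g}}{\alpha+\kappa-\varepsilon_{\rm cal}}.
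$$

In particular, if $\varepsilon_{\rm cal}\le\kappa/2$ with $\kappa>0$, some weights are exactly fair and have excess risk at most $\varepsilon_{\hat r}+\sigma+8\varepsilon_{\hat g}/\kappa$.

### 2.1 Deriving the Fair Weights

Shifting $\xi$ by a vector $z$ changes its law by at most $\|z\|_1/(2\sigma)$ in total variation. Thus $\pi_\psi$ is continuous in $\psi$, with
$$
\|\pi_\psi(x,\cdot)-\pi_{\psi'}(x,\cdot)\|_1\le\|b_\psi(x,\cdot)-b_{\psi'}(x,\cdot)\|_1/\sigma.\tag{3}
$$

**Lemma 2.2.** *For every $\psi\in V$ and every classifier $\pi$,*
$$
\hat R(\pi_\psi)-\hat R(\pi)\le\sigma+\langle\psi,\hat D(\pi_\psi)-\hat D(\pi)\rangle.\tag{4}
$$
*If $\hat g$ is $\kappa$-separating, then $\langle\psi,\hat D(\pi_\psi)\rangle\ge\kappa\|\psi\|_*-2$.*

*Proof.* The minimum over $y$ of $\hat r(x,y)+\xi_y-b_\psi(x,y)$ is at most its average under $\pi(x,\cdot)$. Take expectations, using $\mathbb E\sum_y b_\psi(X,y)\pi(X,y)=\langle\psi,\hat D(\pi)\rangle$. The noise contributes at least $-\sigma$ to the minimum and zero to the average, which gives (4). For the second claim, choose $\pi$ with $\langle\psi,\hat D(\pi)\rangle=\kappa\|\psi\|_*$, and use $\hat R\in[0,1]$ and $\sigma\le1$. ∎

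Call $\psi$ an *equilibrium* of a map $F:V\to V$ if
$$
\|F(\psi)\|\le\alpha\quad\text{and}\quad\langle\psi,F(\psi)\rangle=-\alpha\|\psi\|_*.
$$
For $F(\psi)=\hat D(\pi_\psi)$, these are the optimality conditions of (2).

**Proposition 2.3.** *Let $\hat g$ be $\kappa$-separating. Let $F$ be continuous, with $\|F(\psi)-\hat D(\pi_\psi)\|\le d$ for all $\psi$, and suppose that $\tau:=\alpha+\kappa-d>0$. Then $F$ has an equilibrium, and every equilibrium satisfies*
$$
\|\psi\|_*\le\frac2\tau,\qquad R(\pi_\psi)\le\mathrm{OPT}_\alpha+\varepsilon_{\hat r}+\sigma+\frac{2(d+\varepsilon_{\hat g})}\tau.
$$

*Proof.* By Lemma 2.2,
$$
\langle\psi,F(\psi)\rangle+\alpha\|\psi\|_*\ge\tau\|\psi\|_*-2\quad\text{for all }\psi\in V.\tag{5}
$$
This proves the norm bound.

For existence, let $\mathcal B=\{\psi\in V:\|\psi\|_\infty\le9/\tau\}$. We have $\|\psi\|_\infty^2\le\langle\psi,\psi\rangle\le2\|\psi\|_*\|\psi\|_\infty$, so every $\psi$ with $\|\psi\|_*\le4/\tau$ is interior to $\mathcal B$ in $V$. Define
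$$
S(\psi)=\operatorname*{argmin}_{\phi\in\mathcal B}\Big(\langle F(\psi),\phi\rangle+\alpha\|\phi\|_*+\tfrac12\|\phi-\psi\|_2^2\Big).\tag{6}
$$
This is a proximal map evaluated at $\psi-F(\psi)$, so it is continuous. By Brouwer's theorem it has a fixed point $\psi$.

The fixed point minimizes the convex function $J(\phi)=\langle F(\psi),\phi\rangle+\alpha\|\phi\|_*$ over $\mathcal B$. Hence $J(\psi)\le J(0)=0$, and (5) shows that $\psi$ is interior. It therefore minimizes $J$ over $V$. Since $J$ is positively homogeneous, $J\ge0$ on $V$ and $J(\psi)=0$. These are the two equilibrium conditions.

Finally, let $\psi$ be any equilibrium and let $\pi$ have violation at most $\alpha$. Then $\langle\psi,\hat D(\pi_\psi)\rangle\le(d-\alpha)\|\psi\|_*$, and $\|\hat D(\pi)\|\le\alpha+\varepsilon_{\hat g}$ by (1). So (4) gives
$$
\hat R(\pi_\psi)-\hat R(\pi)\le\sigma+(d+\varepsilon_{\hat g})\|\psi\|_*.
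$$
Replacing $\hat R$ by $R$ changes the left side by at most $\varepsilon_{\hat r}$, because $|\pi_\psi-\pi|\le1$. ∎

*Proof of Theorem 2.1.* By (1) and (3), Proposition 2.3 applies with $F(\psi)=D(\pi_\psi)$ and $d=\varepsilon_{\rm cal}$. ∎

**Remark 2.4 (Finite Samples).** Let $\tilde D$ be the disparity measured on $n$ fresh examples from each group. For fixed $\xi$, each decision region is an intersection of $|\mathcal Y|-1$ halfspaces, each in $K+1$ features. The VC bound for intersections (Blumer et al., 1989) and averaging over $\xi$ give, with probability $1-\delta$,
$$
\Delta:=\sup_\psi\|\tilde D(\pi_\psi)-D(\pi_\psi)\|=O\Big(\sqrt{\big(K|\mathcal Y|\log|\mathcal Y|+\log(1/\delta)\big)/n}\Big).
$$
If $\varepsilon_{\rm cal}+\Delta<\alpha+\kappa$, Proposition 2.3 applies to $\tilde D(\pi_\psi)$ with $d=\varepsilon_{\rm cal}+\Delta$. Its equilibria have true violation at most $\alpha+\Delta$, with no calibration term.

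## 3 Complexity of Finding Fair Weights

An instance of $\mathrm{FairWeights}(\varepsilon,\kappa,\alpha)$ consists of a finitely supported distribution, predictors $\hat r$ and $\hat g$, a criterion $\mathcal C$ and a noise level $\sigma$. All are listed explicitly with rational entries. It is promised that $\varepsilon_{\hat g}\le\varepsilon$ and that $\hat g$ is $\kappa$-separating. The task is to find $\psi\in V$ such that $\pi_\psi$ has violation at most $\alpha$. All complexity statements refer to instances that satisfy the promise.

**Theorem 3.1 (Trichotomy).** *Fix rationals $\varepsilon\in(0,1/4)$, $\kappa\in(0,1/2]$ and $\alpha\in(0,1]$.*

1. *If $\alpha>\varepsilon$, the problem is solvable in polynomial time.*
2. *If $\varepsilon-\kappa<\alpha<\varepsilon$, a solution always exists, and finding one is PPAD-complete.*
3. *If $\alpha<\varepsilon-\kappa$, deciding whether a solution exists is NP-hard.*

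*Both lower bounds hold for binary SP with disjoint groups, the 0-1 loss, $\hat r=r$, and any fixed $\sigma\le(\varepsilon-\alpha)/(240\varepsilon)$.*

Xian and Zhao use $\sigma\le10^{-4}$. At this noise level, reaching violation $0.97\varepsilon$ is already hard. The hardness also persists if we allow arbitrary weights and give up almost all accuracy.

**Theorem 3.2 (Unrestricted Weights).** *Fix $\omega>0$. The PPAD-hard instances can be chosen so that some $\pi_\psi$ has violation $0$ and classification error at most $\omega$, yet it is PPAD-hard to find any $w\in\mathbb R^{\mathcal Y\times[K]}$ for which*
$$
x\mapsto\operatorname*{argmin}_y\Big(\hat r(x,y)+\xi_y+\sum_k\hat g(x,k)w(y,k)\Big)
$$
*has violation at most $\alpha$ and error at most $1/2-2\varepsilon$.*

We prove the lower bounds below. Part 1 and membership in PPAD are proved in Appendix A.

### 3.1 Simulating Circuits with Groups

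Take $\mathcal Y=\{0,1\}$ and $\mathcal C=\{(1,[K])\}$, and call output $1$ *acceptance*. Define the score $s(x)=2\Pr(Y=1\mid X=x)-1$, which we may set to any value in $[-1,1]$. Put $v_k=\psi_k/\hat p_k$. The classifier accepts $x$ when
$$
z(x):=s(x)+\sum_k\hat g(x,k)v_k>\xi_1-\xi_0.
$$
With $\nu=2\sigma$, it almost surely accepts if $z(x)\ge\nu$ and rejects if $z(x)\le-\nu$. The condition $\psi\in V$ reads $\sum_k\hat p_kv_k=0$, and we call such $v$ *normalized*. The classifiers in Theorem 3.2 correspond to arbitrary $v\in\mathbb R^K$. If $\rho_k$ is the true acceptance rate of group $k$, the violation is $\max_k\rho_k-\min_k\rho_k$.

The next lemma will verify the promise. We write $\mathbf e_k$ for the $k$th unit vector.

**Lemma 3.3.**

*(a) Suppose that $\hat g(\cdot,k)P_X/p_k=P_k-A+B$, where $A\le P_k$ and $B$ are nonnegative measures of mass at most $\varepsilon/2$. Then $\mathbb E|\hat\gamma_k-\gamma_k|\le\varepsilon$.*

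*(b) If $m_k:=\hat P_k(\hat g=\mathbf e_k)\ge\kappa>0$ for all $k$, then $\hat g$ is $\kappa$-separating.*

*Proof.* (a) Let $N=1-|A|+|B|$, where $|\cdot|$ denotes mass. Both $P_k$ and $\hat P_k$ dominate $(P_k-A)/\max(1,N)$. This measure has mass $1-|A|$ if $N\le1$, and $1-|B|/N$ otherwise. So the total variation distance is at most $\varepsilon/2$.

(b) Given $\|t\|\le\kappa$, add a constant to its coordinates so that all $|t_k|\le\kappa/2$. Accept with probability $1/2+t_k/m_k$ where $\hat g=\mathbf e_k$, and with probability $1/2$ elsewhere. The predicted rates are $1/2+t_k$. ∎

**Nodes.** Assume $\alpha<\varepsilon$, and set
$$
\eta=1-\frac\alpha\varepsilon,\qquad
\mu=\Big(1-\frac\eta4\Big)\varepsilon,\qquad
\theta=\frac{\varepsilon}{2\mu},\qquad
\lambda=\frac\theta{1-\theta}.
$$
Then $\alpha<\mu<\varepsilon<1/4$, $\ 1/2<\theta<2/3$, and $\lambda=2/(2-\eta)\ge1+\eta/2$. The assumption on $\sigma$ gives $3\nu\le\eta/40$.

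A *node* is a group $k$ with a level $q_k\in[\mu,1-2\mu]$. All nodes have the same probability. Node $k$ consists of three points, which contain no members of other groups.

| Point | Mass under $P_k$ | Score | $\hat g$ |
|---|---|---|---|
| $H_k$ | $q_k$ | $1$ | $\mathbf e_k$ |
| $L_k$ | $1-q_k-\mu$ | $-1$ | $\mathbf e_k$ |
| $G_k$ | $\mu$ | $s_k$ | $(1-\theta_k)\mathbf e_k+\sum_{j\ne k}\theta_{kj}\mathbf e_j$ |

Here $\theta_{kj}\ge0$ and $\theta_k=\sum_j\theta_{kj}$. We require all row and column sums of $(\theta_{kj})$ to be at most $\theta$. Then Lemma 3.3(a) applies, because $|A|,|B|\le\mu\theta=\varepsilon/2$. Also $m_k\ge(1-\mu)/(1+\varepsilon/2)\ge2/3$.

Call node $k$ *balanced* if $q_k<\rho_k<q_k+\mu$. Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Lemma 3.4 (Linear Gate).** *A balanced node satisfies $|v_k|<1+\nu$ and*
$$
|v_k-\operatorname{clip}(a_k)|\le3\nu,\qquad\text{where}\quad a_k=-\frac{s_k+\sum_j\theta_{kj}v_j}{1-\theta_k}.
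$$

*Proof.* If $v_k\le-1-\nu$, then $H_k$ and $L_k$ are rejected, so $\rho_k\le\mu\le q_k$. If $v_k\ge1+\nu$, both are accepted, so $\rho_k\ge1-\mu\ge q_k+\mu$. Hence $|v_k|<1+\nu$.

Note that $z(G_k)=(1-\theta_k)(v_k-a_k)$ and $1-\theta_k\ge1/3$. Suppose that $v_k>\operatorname{clip}(a_k)+3\nu$. Then $\operatorname{clip}(a_k)<1$, so $a_k\le\operatorname{clip}(a_k)$ and $z(G_k)>\nu$. Also $z(H_k)=1+v_k>\nu$. Both points are accepted, so $\rho_k\ge q_k+\mu$, a contradiction. Symmetrically, if $v_k<\operatorname{clip}(a_k)-3\nu$, then $G_k$ and $L_k$ are rejected and $\rho_k\le q_k$. ∎

This lemma explains the threshold at $\varepsilon$. Fairness can force a node to be balanced when $\mu>\alpha$. A node amplifies its input when more than half of the membership of $G_k$ is misassigned, and the error budget allows this when $\mu<\varepsilon$.

**Comparators.** A *comparator* has a set $I$ of one or two input groups, a threshold $c\in[-1,1]$ and a sign. It is a chain of new nodes $k_0,\dots,k_n$ with output $k_n$:

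- Node $k_0$ has $s_{k_0}=-c/4$ and $\theta_{k_0j}=1/4$ for $j\in I$.
- For $i\ge1$, node $k_i$ has $s_{k_i}=0$ and $\theta_{k_ik_{i-1}}=\theta$.

All other coefficients in these rows vanish. We take the least $n\ge32/\eta$ for which $(-1)^{n+1}$ is the prescribed sign. The row and column conditions hold provided that each group feeds at most two comparators, and no chain node other than an output feeds any.

Say that a group is *true* if its weight $v_k$ is at least $0.9$, and *false* if it is at most $-0.9$.

**Lemma 3.5 (Comparator).** *Suppose that all nodes of a positive comparator are balanced, and let $\ell=\sum_{j\in I}v_j-c$. Its output is true if $\ell\ge0.4$ and false if $\ell\le-0.4$. For a negative comparator the two conclusions are exchanged.*

*Proof.* Let $|\ell|\ge0.4$ and $u_i=(-1)^{i+1}\operatorname{sgn}(\ell)\,v_{k_i}$. Since $a_{k_0}=-\ell/(4-|I|)$, Lemma 3.4 gives $u_0\ge0.4/3-1/40\ge0.1$. Since $a_{k_i}=-\lambda v_{k_{i-1}}$, whenever $u_{i-1}\ge0.1$ we have
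$$
u_i\ge\min(1,\lambda u_{i-1})-\eta/40\ge\min(0.9,\ u_{i-1}+\eta/40).
$$
Therefore $u_n\ge\min(0.9,\ 0.1+n\eta/40)=0.9$. ∎

Balanced nodes have weights in $[-1.1,1.1]$. When all nodes involved are balanced, comparators therefore give the following gates.

- **COPY and NOT** use one input and $c=0$. They copy or negate an input that is true or false.
- **OR** uses two inputs and $c=-1$. Its output is true if either input is true, and false if both are false. The negative comparator gives **NOR**.
- **AND** uses two inputs and $c=1$. Its output is false if either input is false, and true if both are true.
- **PURIFY** uses two positive comparators on one input $j$, with $c=-1/2$ and $c=1/2$. Both copy an input that is true or false. In addition, the first is true whenever $v_j\ge0$, and the second is false whenever $v_j\le0$.

### 3.2 PPAD-Hardness

An instance of Pure-Circuit is a circuit, possibly with cycles, in which each variable is the output of exactly one gate. The variables of each gate are distinct. A solution assigns $0$, $1$ or $\bot$ to each variable, subject to these rules:

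- NOT negates an input in $\{0,1\}$.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if it is in $\{0,1\}$.

Finding a solution is PPAD-complete, even if each variable is the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

*Proof of the hardness in Theorem 3.1(2), and of Theorem 3.2.* Fairness confines the acceptance rates to a window of width $\alpha$, but it does not locate this window. We therefore build one copy of the circuit for each possible location.

Take an evenly spaced grid on $[\mu,1-2\mu]$ that contains both endpoints and has spacing less than $\mu-\alpha$. For each grid point $q$, implement the Pure-Circuit instance by comparators whose nodes all have level $q$. Each output feeds at most two comparators.

Decrease $\omega$ if necessary to a rational at most $\min(1/10,\ \varepsilon-\alpha,\ 1/2-2\varepsilon)$. The nodes share total probability $\omega$. Add a group $0$ of probability $1-\omega$, consisting of two equally likely points with scores $\pm1$ and $\hat g=\mathbf e_0$. The instance has polynomial size. By Lemma 3.3, $\varepsilon_{\hat g}\le\varepsilon$ and $\hat g$ is $2/3$-separating.

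*Decoding.* Suppose that $v\in\mathbb R^K$ has violation at most $\alpha$ and satisfies
$$
|\rho_0-1/2|\le1/2-2\mu.\tag{7}
$$
Then the smallest and largest rates satisfy $\rho_{\min}>\mu$ and $\rho_{\max}<1-\mu$. The open interval $(\rho_{\max}-\mu,\ \rho_{\min})$ has length at least $\mu-\alpha$ and meets $[\mu,1-2\mu]$. It therefore contains a grid point $q$, and every node in the copy at level $q$ is balanced. In that copy, read true outputs as $1$, false outputs as $0$, and the others as $\bot$. The gate properties show that this solves the Pure-Circuit instance.

*Normalized weights satisfy (7).* Let $v$ be normalized with violation at most $\alpha$. If $v_0\ge1/2$, some node has $v_k\le-(1-\omega)/(2\omega)\le-2$. Then $\rho_k\le\mu<1/4$ while $\rho_0\ge1/2$, contradicting $\alpha<1/4$. If $v_0\le-1/2$, some node has $\rho_k\ge1-\mu>3/4$ while $\rho_0\le1/2$, again a contradiction. Thus $|v_0|<1/2$. Group $0$ is then classified without error, and $\rho_0=1/2$. This proves the hardness in Theorem 3.1(2).

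*Accurate weights satisfy (7).* The error on group $0$ is at least $|\rho_0-1/2|$. So any $v$ with overall error at most $1/2-2\varepsilon$ has
$$
|\rho_0-1/2|\le1/2-2\varepsilon+\omega/2\le1/2-2\mu,
$$
because $2(\varepsilon-\mu)=(\varepsilon-\alpha)/2$.

Finally, since $\varepsilon<2/3$, Theorem 2.1 gives normalized weights with violation zero. We have shown that these make no error on group $0$, so their error is at most $\omega$. ∎

### 3.3 NP-Hardness

*Proof of Theorem 3.1(3).* We reduce from 3-SAT. Two large groups will use up the entire tolerance, and an unsatisfied formula will push them beyond it.

*The circuit.* For each variable $i$, create an *input group* with the same probability as a node. It consists of two equally likely points with scores $\pm1$ and $\hat g=\mathbf e_i$. It feeds a positive comparator with $c=1/2$, representing the positive literal, and a negative comparator with $c=-1/2$, representing the negative literal.

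Evaluate the formula from these literals using COPY trees and binary OR and AND gates. Apply a final NOT, whose output node is $o$. All nodes have level $(1-\mu)/2$, so a node is balanced exactly when $|\rho_k-1/2|<\mu/2$. If all nodes are balanced, two facts follow.

- If the input weights are $\pm0.9$ according to a satisfying assignment, then $o$ is false.
- If the formula is unsatisfiable, then $o$ is true for all input weights. Indeed, set variable $i$ to true exactly when $v_i>0$. Every literal falsified by this assignment has a false comparator output. Some clause output is then false, and so is the conjunction.

*The large groups.* The nodes and input groups have probability $p$ each and $1/10$ in total. Add groups $\oplus$ and $\ominus$, each of probability $9/20$. With $\zeta=p(\varepsilon-\alpha-\kappa)>0$, they occupy five new points.

| Point | Mass under $P_\oplus$ | Mass under $P_\ominus$ | Score | $\hat g$ |
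|---|---|---|---|---|
| $H$ | $(1+\alpha)/2$ | $(1-\alpha)/2-\kappa$ | $1$ | $(\mathbf e_\oplus+\mathbf e_\ominus)/2$ |
| $L$ | $(1-\alpha)/2-\kappa-\zeta$ | $(1+\alpha)/2$ | $-1$ | $(\mathbf e_\oplus+\mathbf e_\ominus)/2$ |
| $O_\oplus$ | $\kappa$ | $0$ | $-1$ | $\mathbf e_\oplus$ |
| $O_\ominus$ | $0$ | $\kappa$ | $1$ | $\mathbf e_\ominus$ |
| $G$ | $\zeta$ | $0$ | $0$ | $\mathbf e_o$ |

*The promise.* For either large group, $\hat g(\cdot,k)P_X/p_k$ puts mass $(1-\kappa)/2$ on $H$, mass $(1-\kappa-\zeta)/2$ on $L$, and mass $\kappa$ on $O_k$. So Lemma 3.3 applies with
$$
|A|,|B|\le(\alpha+\kappa)/2+\zeta\le\varepsilon/2,\qquad m_k=\kappa/(1-\zeta/2)\ge\kappa.
$$
Node $o$ feeds no comparator and has $|B|=9\zeta/(20p)\le\varepsilon/2$. Each input group has $A=0$ and $|B|=\mu/2$. As before, nodes and input groups have $m_k\ge2/3$. The promise therefore holds.

Let $\bar v=(v_\oplus+v_\ominus)/2$. Since $\hat p_\oplus=\hat p_\ominus\ge2/5$ and $\sum_k\hat p_k=1$, normalization reads
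$$
\bar v=-\sum_{k\ne\oplus,\ominus}c_kv_k,\qquad\text{where}\quad c_k=\frac{\hat p_k}{2\hat p_\oplus}\ \text{ and }\ \sum_{k\ne\oplus,\ominus}c_k\le\frac14.\tag{8}
$$

*Satisfiable formulas have fair weights.* Set the input weights to $\pm0.9$ according to a satisfying assignment. The input groups then have rate $1/2$. The rate of a node is continuous in $v$ and does not depend on $v_\oplus$ or $v_\ominus$. It is below $1/2$ when the node's own weight is $-2$, and above $1/2$ when that weight is $2$. By the Poincaré–Miranda theorem, some node weights in $[-2,2]$ make all node rates equal to $1/2$.

All nodes are then balanced, so $o$ is false and $G$ is rejected. Set $v_\oplus=v_\ominus=\bar v$ according to (8), so that $|\bar v|\le1/2$. The points $H$ and $O_\ominus$ are accepted, and $L$ and $O_\oplus$ are rejected. The two large groups have rates $(1\pm\alpha)/2$, so the violation is $\alpha$.

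*Fair weights imply satisfiability.* Let $v$ be normalized with violation at most $\alpha$. If $\bar v\ge1/2$, then $H$ is accepted and $\rho_\oplus\ge1/2$. By (8), some small group has $v_k\le-2$ and hence rate at most $\mu$, a contradiction. If $\bar v\le-1/2$, then $L$ is rejected and $\rho_\ominus\le1/2$, while some small group has rate at least $1-\mu$. This is also impossible.

Thus $|\bar v|<1/2$, so $H$ is accepted and $L$ is rejected. It follows that
$$
\rho_\oplus\ge\frac{1+\alpha}2+\zeta\Pr(G\text{ is accepted}),\qquad\rho_\ominus\le\frac{1-\alpha}2.
$$
Fairness forces $G$ to be rejected and all rates to lie in $[(1-\alpha)/2,(1+\alpha)/2]$. Since $\alpha<\mu$, all nodes are balanced. If the formula were unsatisfiable, $o$ would be true and $G$ would be accepted. ∎

## 4 Post-Processing Below the Calibration Error

The lower bounds concern a single classifier and many groups. We show that the barrier at $\varepsilon$ depends on both conditions.

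### 4.1 Mixtures by Error Feedback

The following algorithm measures the disparity that $\hat g$ failed to predict, and asks the next classifier to cancel it. The idea is borrowed from iterative refinement and from the $\beta$-encoders of Daubechies et al. (2006).

> **Algorithm 1: LinearPost with Error Feedback**
>
> **Require:** tolerance $\alpha$, number of rounds $T$, ratio $\beta\ge1$.
>
> 1. Set $t_1=0$.
> 2. For $i=1,\dots,T$, let $\psi_i$ minimize the convex function $\hat\Phi(\psi)-\langle\psi,t_i\rangle+\alpha\|\psi\|_*$, and set $t_{i+1}=\beta\big(\hat D(\pi_{\psi_i})-D(\pi_{\psi_i})\big)$.
> 3. Return the mixture $\bar\pi=\sum_ic_i\pi_{\psi_i}$, with probabilities $c_i\propto\beta^{-i}$.

**Theorem 4.1 (Mixtures).** *Let $\hat g$ be $\kappa$-separating and $\beta\varepsilon_{\rm cal}<\alpha+\kappa$. Then Algorithm 1 is well defined, and*
$$
\|D(\bar\pi)\|\le\alpha+\frac{\varepsilon_{\rm cal}}{1+\beta+\dots+\beta^{T-1}},\qquad
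R(\bar\pi)\le\mathrm{OPT}_\alpha+\varepsilon_{\hat r}+\sigma+\frac{2(\beta+1)\varepsilon_{\hat g}}{\alpha+\kappa-\beta\varepsilon_{\rm cal}}.
$$

*Proof.* By (1), $\|t_i\|\le\beta\varepsilon_{\rm cal}$. The minimizers in round $i$ are exactly the equilibria of $F(\psi)=\hat D(\pi_\psi)-t_i$. Proposition 2.3 with $d=\beta\varepsilon_{\rm cal}$ gives their existence and the risk bound for each component. Since $c_{i+1}=c_i/\beta$, the feedback terms telescope:
$$
D(\bar\pi)=\sum_{i=1}^Tc_i\big(\hat D(\pi_{\psi_i})-t_i\big)-\frac{c_T}\beta\,t_{T+1}.
$$
The sum has norm at most $\alpha$, and the last term has norm at most $c_T\varepsilon_{\rm cal}$. ∎

Take $\alpha=0$, $\beta=1$ and $T=2$. Two convex programs then reach violation $\varepsilon/2$ on the instances where this is PPAD-hard for a single classifier.

### 4.2 Two Groups

Consider SP with two groups and any number of classes. The weights have the form $\psi_{y,1}=-\psi_{y,2}=u_y$ with $\sum_yu_y=0$, and we write $\pi_u$ for $\pi_\psi$. Let
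$$
\Gamma(u)_y=\mathbb E_{P_1}\pi_u(X,y)-\mathbb E_{P_2}\pi_u(X,y),
$$
so that the violation is $\|\Gamma(u)\|_\infty$. However miscalibrated $\hat g$ is, $\Gamma$ is the gradient of a possibly nonconvex function. This gives the following result, proved in Appendix B.

**Theorem 4.2 (Two Groups).** *Let $\hat g$ be $\kappa$-separating with $\varepsilon_{\rm cal}<\kappa$, and let $\Lambda=2\sqrt{|\mathcal Y|}/(\sigma\min_k\hat p_k)$. Starting from $u=0$, iterate $u\leftarrow u-\Gamma(u)/\Lambda$. For every $\delta>0$, one of the first $\lceil4\Lambda/\delta^2\rceil$ iterates has violation at most $\delta$, and every such iterate satisfies*
$$
R(\pi_u)\le\mathrm{OPT}_0+\varepsilon_{\hat r}+\sigma+\frac{2(\delta+2\varepsilon_{\hat g})}{\kappa-\varepsilon_{\rm cal}}.
$$

## 5 Conclusion and Limitations

Once the group predictor separates the groups by more than its calibration error, the LinearPost family contains an exactly fair classifier. In this regime the benefit of further calibration is computational, because the worst-case violation that can be reached efficiently equals the error of the predictor.

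**Scope of the Lower Bounds.** The lower bounds are worst-case statements for a growing number of groups and small bounded noise. They keep the features $(\hat r,\hat g)$ fixed, so they do not apply to methods that recalibrate $\hat g$ or post-process it nonlinearly.

**Remaining Cases.** We have not classified the boundaries $\alpha=\varepsilon$ and $\alpha=\varepsilon-\kappa$, or the case of many classes and a fixed number $K\ge3$ of groups. We also do not know whether the violation in Theorem 4.1 is the best efficiently attainable by mixtures of $T\ge2$ classifiers.

## A Omitted Proofs for Section 3

For rational $\psi$, each probability $\pi_\psi(x,y)$ and each expected maximum in (2) is a one-dimensional integral of a piecewise polynomial. It has $O(|\mathcal Y|)$ rational breakpoints and degree at most $|\mathcal Y|$. Hence $D(\pi_\psi)$, $\hat D(\pi_\psi)$ and $\hat\Phi(\psi)$ can be evaluated exactly in polynomial time. By (3), both disparities are Lipschitz in $\psi$, with a constant of polynomial bit length.

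*Proof of Theorem 3.1(1).* Apply Proposition 2.3 to $\hat D(\pi_\psi)$ with tolerance zero and $d=0$. It shows that $\hat\Phi$ has a global minimizer with $\|\psi\|_*\le2/\kappa$. The ellipsoid method therefore minimizes $\hat\Phi$ to polynomially many bits of accuracy in polynomial time. If $\Lambda'$ is a Lipschitz constant of its gradient, then
$$
\|\hat D(\pi_\psi)\|_2^2\le2\Lambda'\big(\hat\Phi(\psi)-\min\hat\Phi\big).
$$
So we can find $\psi$ with $\|\hat D(\pi_\psi)\|\le\alpha-\varepsilon$. By (1), its violation is at most $\alpha$. ∎

*Proof of membership in Theorem 3.1(2).* Existence follows from Theorem 2.1. For membership we use the following result (Etessami and Yannakakis, 2010, Proposition 2.2). Suppose that a map $S$ of an explicitly given rational polytope to itself is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Then, given a rational $\delta>0$, finding $\psi$ with $\|S(\psi)-\psi\|_\infty\le\delta$ is in PPAD.

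Fix a rational $\alpha'$ with $\max(0,\varepsilon-\kappa)<\alpha'<\alpha$. Let $S$ be the map (6) for $F(\psi)=D(\pi_\psi)$, tolerance $\alpha'$, and $\tau=\alpha'+\kappa-\varepsilon\in(0,1)$. By duality,
$$
\|\phi\|_*=\min\Big\{\tfrac12\|\phi'\|_1:\ \sum_k\phi'_{c,k}=0\text{ for all }c,\ \ \phi'-\phi\perp V\Big\}.
$$
Evaluating $S$ is thus a convex quadratic program of polynomial size, which can be solved exactly in polynomial time. Proximal maps are nonexpansive, so $S$ meets the Lipschitz condition. It is therefore a PPAD problem to find $\psi$ such that $u=S(\psi)-\psi$ satisfies
$$
\|u\|_1\le\min\Big(\frac1{1+9/\tau},\ \frac{\alpha-\alpha'}2\Big).
$$

We check that this $\psi$ is a solution. By the optimality conditions for (6), $\psi^+=S(\psi)$ minimizes $J(\phi)=\langle F(\psi)+u,\phi\rangle+\alpha'\|\phi\|_*$ over $\mathcal B$, so $J(\psi^+)\le0$. Using $\|F(\psi)\|\le1$, $\|u\|_*\le\|u\|_1/2$ and $\|\psi^+\|_\infty\le9/\tau$, we get
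$$
\langle F(\psi),\psi\rangle+\alpha'\|\psi\|_*\le J(\psi^+)+(1+9/\tau)\|u\|_1\le1.
$$
By (5), $\|\psi\|_*\le3/\tau$, and hence $\|\psi^+\|_*\le4/\tau$. So $\psi^+$ is interior to $\mathcal B$, and as in Proposition 2.3, $J\ge0$ on $V$. This means that $\|F(\psi)+u\|\le\alpha'$. Therefore $\|D(\pi_\psi)\|\le\alpha'+2\|u\|_1\le\alpha$. ∎

## B Proofs for Section 4.2

*Proof of Theorem 4.2.* Let $f=\gamma_1-\gamma_2$, $\hat f=\hat\gamma_1-\hat\gamma_2$, and $W(z)=\mathbb E\max_y(z_y-\xi_y)$. The gradient of $W$ is the distribution of the maximizing class, so
$$
\Gamma(u)=\mathbb E\big[f(X)\,\nabla W\big(\hat f(X)u-\hat r(X)\big)\big].
$$
For fixed $x$, the integrand is a gradient field in $u$. If $\hat f(x)\ne0$, its potential is $\frac{f(x)}{\hat f(x)}W(\hat f(x)u-\hat r(x))$, and otherwise the field is constant. Its norm is at most $|f(x)|$, so by Fubini's theorem all closed line integrals of $\Gamma$ vanish. Thus $\Gamma=\nabla\Phi$, where
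$$
\Phi(u)=\int_0^1\langle u,\Gamma(tu)\rangle\,dt=\int_0^1\langle\psi,D(\pi_{t\psi})\rangle\,dt.
$$

Put $\tau=\kappa-\varepsilon_{\rm cal}$. For every $\pi$ we have $\hat\Phi(\psi)\ge\langle\psi,\hat D(\pi)\rangle-\hat R(\pi)$, so $\hat\Phi(\psi)\ge\kappa\|\psi\|_*-1$. Also $\hat\Phi(0)\le\sigma\le1$. By (1),
$$
\Phi(u)\ge\hat\Phi(\psi)-\hat\Phi(0)-\varepsilon_{\rm cal}\|\psi\|_*\ge\tau\|\psi\|_*-2.\tag{9}
$$

Since $\mathbb E|f|\le2$ and $|\hat f|\le1/\min_k\hat p_k$, inequality (3) shows that $\Gamma$ is $\Lambda$-Lipschitz in the Euclidean norm. The coordinates of $\Gamma$ sum to zero, so the iterates remain valid weights. Each step decreases $\Phi$ by at least $\|\Gamma(u)\|_2^2/(2\Lambda)$. As $\Phi(0)=0$ and $\Phi\ge-2$, one of the first $\lceil4\Lambda/\delta^2\rceil$ iterates has $\|\Gamma(u)\|_2\le\delta$.

Every iterate has $\Phi(u)\le0$, so $\|\psi\|_*\le2/\tau$ by (9). If its violation is at most $\delta$, then (1) and (4) give, for every exactly fair $\pi$,
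$$
\hat R(\pi_u)-\hat R(\pi)\le\sigma+(\delta+2\varepsilon_{\hat g})\|\psi\|_*.
$$
Replacing $\hat R$ by $R$ adds at most $\varepsilon_{\hat r}$. ∎
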